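\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Graph Spectra and the Complexity of Approximate Nash Equilibria with a Given Payoff Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The sum $M=R+C$ of the payoff matrices of a two-person game defines a weighted bipartite graph on the $n$ pure strategies. Let $\kappa$ be the maximum, over vertex sets $S$, of the number of eigenvalues $\ge\varepsilon|S|$ of the subgraph on $S$. For every $M$ with entries in $[-1,1]$, we compute an $\varepsilon$-approximate Nash equilibrium of any game with sum $M$ by solving $(n/\varepsilon)^{O((\kappa+1)\log n)}$ linear programs. Conversely, under the non-uniform Exponential Time Hypothesis for PPAD, time $2^{\kappa^{1-o(1)}}$ is necessary for \emph{every} such $M$. The hard games have sum exactly $M$, with no strategy added or duplicated, and their payoffs are bounded by a power of $\log\kappa$. Under this hypothesis, the spectrum thus determines the logarithm of the complexity of each individual matrix, up to factors $\kappa^{o(1)}$ and $\log^2(n/\varepsilon)$. As an application, every proper hereditary class of bipartite graphs of unbounded rank has a PTAS with running time $n^{\varepsilon^{-\beta-o(1)}}$, where $\beta$ is given by the growth of graph energy in the class. Under the same hypothesis, $\beta$ is optimal.
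\end{abstract}

\section{Introduction and notation}

Zero-sum games are solved by linear programming, while general bimatrix games are PPAD-complete \cite{DGP,CDT}. The difficulty of a game $(R,C)$ therefore originates in its sum $M=R+C$. Tsaknakis and Spirakis \cite{TS} proposed to regard this matrix as a graph and to classify games by the positive spectrum of that graph. Their parameter $\xi$ is the sum of the positive eigenvalues divided by the number of vertices. They asked for smaller search grids, and suggested that the spectrum should separate easy classes of games from difficult ones.

This paper gives such a classification, with bounds in both directions. We fix $M$ and $\varepsilon$, let the zero-sum part of the game vary, and ask for the cost of finding an $\varepsilon$-approximate equilibrium. The answer depends on a single number $\kappa=\kappa(M,\varepsilon)$, which counts the large eigenvalues of subgraphs (Definition~\ref{def:kappa}).

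Theorem~\ref{th:alg} shows that $(n/\varepsilon)^{O((\kappa+1)\log n)}$ linear programs suffice. The main result, Theorem~\ref{th:lower}, shows that time $2^{\kappa^{1-o(1)}}$ is necessary for every $M$, already for payoffs bounded by $(\log\kappa)^{O(1)}$. It assumes the non-uniform Exponential Time Hypothesis (ETH) for PPAD. So once the large eigenvalues are present, no further structure of $M$ can make the problem easy. The lower bound is informative when $\kappa$ is large compared with $\log n$; in particular, it concerns vanishing $\varepsilon$. Section~\ref{sec:classes} applies both theorems to classes of graphs. The conditionally optimal power of $1/\varepsilon$ in the exponent is, for example, $1$ for planar graphs and $4/3$ for graphs without $4$-cycles.

The following notation is used.
\begin{itemize}
\item $e$ is the all-ones vector, $\tau$ denotes transpose, and $\max(u)$ is the largest entry of $u$. The Euclidean and operator norms are written $\|\cdot\|$.
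\item $M$ is a rational matrix with entries in $[-1,1]$ and with $n$ rows and columns in total. The accuracy $\varepsilon\in(0,1)$ is rational.
\item $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, continued by zeros. For probability vectors $p,q$, the matrix $M^{p,q}$ has entries $\sqrt{p_iq_j}\,M_{ij}$.
\item An $\varepsilon$-equilibrium is a pair of mixed strategies at which neither player can gain more than $\varepsilon$ by deviating.
\item Constants in $O(\cdot)$ are absolute, except in Section~\ref{sec:classes}.
\end{itemize}

\section{Related results}

The algorithm of Lipton, Markakis and Mehta \cite{LMM} takes time $n^{O(\log n/\varepsilon^2)}$. It is nearly optimal under ETH for PPAD. This was proved by Rubinstein \cite{Rub} for small constant $\varepsilon$, and by Golowich \cite{Gol} for vanishing $\varepsilon\gg n^{-1/2}$. The latter result uses the PCP conjecture for PPAD \cite{BPR}, since proved in \cite{PCP}, on which we also rely. These reductions construct their own sum matrix. They are sharper than ours in the factors $\log n$, but do not address a sum given in advance. Since $\kappa\le1/(4\varepsilon^2)$, the results compare as follows.

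\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Upper bound & Conditional lower bound\\
\hline
Worst $M$ \cite{LMM,Rub,Gol} & $n^{O(\log n/\varepsilon^2)}$ & $n^{(\log n/\varepsilon^2)^{1-o(1)}}$\\
\hline
Every $M$ (this paper) & $(n/\varepsilon)^{O((\kappa+1)\log n)}$ & $2^{\kappa^{1-o(1)}}$\\
\hline
\end{tabular}
\end{center}

Faster algorithms are known when $M$ has small rank \cite{KT}, has small approximate rank \cite{ALSV}, is positive semidefinite \cite{ALS}, or is sparse \cite{Bar}. We use the linear programming scheme of \cite{ALSV,ALS,Bar}, and our contribution on this side is a spectral bound on its grid. Reducing supports by discrepancy methods is an established technique \cite{MWW,DNTT,RR}, from which upper bounds for particular classes can also be derived. Counting the eigenvalues above a threshold goes back to work on unique games \cite{ABS}.

The bound $n^{\xi/\varepsilon}$ stated in \cite{TS} for connected win-lose games is not used here. In our setting one has to look at subgraphs, because isolated vertices drive $\xi$ to zero and leave $\kappa$ unchanged.

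The lower bound borrows zero-sum tests from \cite{Alt,BPR}, imitation from \cite{MT}, and from \cite{Gol} the idea of placing a small cube inside a convex hull of payoff vectors. The rescaling of payoffs in Section~\ref{sec:embed} is the one underlying strategically zero-sum games \cite{MV}.

\section{Induced graphs and their spectra}

Following \cite{TS}, the \textbf{induced graph} of a game with sum $M$ is the weighted bipartite graph $G$ with adjacency matrix
\[
\begin{bmatrix}0&M\\ M^\tau&0\end{bmatrix}.
\]
If $S$ consists of rows $I$ and columns $J$, the positive eigenvalues of the subgraph $G[S]$ are the nonzero singular values of the submatrix $M_{IJ}$.

\begin{definition}\label{def:kappa}
The \textbf{hereditary threshold rank} $\kappa=\kappa(M,\varepsilon)$ is the maximum, over nonempty vertex sets $S$, of the number of eigenvalues of $G[S]$ that are at least $\varepsilon|S|$.
\end{definition}

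Clearly $\kappa\le\operatorname{rank}M$. Also $\kappa\le1/(4\varepsilon^2)$, since the squared singular values of $M_{IJ}$ sum to at most $|S|^2/4$.

We need the restricted invertibility theorem in the following form.

\begin{lemma}[\cite{SS}]\label{lem:ri}
Let $q$ be a probability vector and let $w_j\in\mathbb R^r$ satisfy $\sum_jq_jw_jw_j^\tau\succeq\mathrm{Id}$. For every positive integer $k\le r/4$ there is a set $J$ of $k$ indices such that $\|\sum_{j\in J}a_jw_j\|\ge\frac12\sqrt r\,\|a\|$ for all $a\in\mathbb R^J$.
\end{lemma}

The theorem of \cite{SS} gives this for uniform $q$ when the sum equals $\mathrm{Id}$. Multiplying the vectors by the inverse square root of the sum removes the second restriction. Repeating vectors and passing to a limit removes the first.

\begin{theorem}\label{th:select}
\begin{enumerate}
\item[(a)] For all probability vectors $p,q$ and all $r\ge16(\kappa+1)$, we have $\sigma_r(M^{p,q})\le10\varepsilon\sqrt{(\kappa+1)/r}$.
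\item[(b)] For every positive integer $k\le\kappa/16$, there is a $k\times4k$ submatrix of $M$ with $\sigma_k\ge\varepsilon\sqrt{\kappa k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\sigma_r(M^{p,q})\ge t>0$ and $16k\le r$. We claim that some $k\times4k$ submatrix satisfies
\begin{equation}\label{eq:select}
\sigma_k(M_{IJ})\ge\tfrac t2\sqrt{rk}.
\end{equation}
Let $U$ consist of the top $r$ left singular vectors of $M^{p,q}$. Apply Lemma~\ref{lem:ri} to the columns of $t^{-1}U^\tau\operatorname{diag}(p)^{1/2}M$. We obtain a set $J$ of $4k$ columns such that the rows $m_i$ of $M$, restricted to $J$, satisfy $\sum_ip_im_im_i^\tau\succeq(t^2r/4)\mathrm{Id}$. A second application, to the vectors $2m_i/(t\sqrt r)\in\mathbb R^{4k}$, selects $k$ rows satisfying (\ref{eq:select}).

If (a) failed, then (\ref{eq:select}) with $k=\kappa+1$ would give a subgraph on $5k$ vertices with $k$ eigenvalues at least $5k\varepsilon$. This contradicts the definition of $\kappa$. For (b), take a set $S$ attaining $\kappa$, and let $p,q$ be uniform on its two sides. Then $\sigma_\kappa(M^{p,q})\ge2\varepsilon$, and (\ref{eq:select}) applies with $r=\kappa$ and $t=2\varepsilon$.
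\qed
\end{proof}

\section{Approximating an equilibrium}

Call a function $\phi\ge1$ \textbf{admissible} if $\phi(s)/\sqrt s$ is nonincreasing and every submatrix of $M$ with $s$ columns has at most $s\exp(\phi(s))$ distinct rows. The constant function $\ln(3n)$ is always admissible.

\begin{theorem}\label{th:sparse}
There is an absolute constant $c_0$ with the following property. If $\phi$ is admissible and $s_0\ge c_0(\kappa+1)\phi(s_0)$, then for every probability vector $y$ there is a probability vector $y'$ with at most $s_0$ nonzero entries and $\|M(y-y')\|_\infty\le\varepsilon/4$.
\end{theorem}

\begin{proof}
We use the partial coloring lemma of Lovett and Meka \cite{LM}. Let $u_i\in\mathbb R^h$ and $c_i\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le h/16$. Then some $\chi\in[-1,1]^h$ has at least $h/2$ entries equal to $\pm1$ and satisfies $|u_i^\tau\chi|\le c_i\|u_i\|$ for all $i$.

Put $k=\kappa+1$ and suppose that $y$ has support size $s>s_0$. Let $J$ index the $h=\lceil s/2\rceil$ smallest positive entries of $y$. Each of them is at most $1/h$. Taking $c_0\ge4096$ ensures that $r=\lceil h/128\rceil\ge16k$ and $2r+1\le h/32$. Let $m_i\in\mathbb R^J$ be the restricted rows of $M$.

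Apply Theorem~\ref{th:select}(a) with $q$ uniform on $J$. For every $p$, the $h-r$ smallest eigenvalues of $\sum_ip_im_im_i^\tau$ are each $O(\varepsilon^2k)$. Hence
\[
\max_p\ \min_{0\preceq X\preceq\mathrm{Id},\ \operatorname{tr}X=h-r}\ \sum_ip_i\,m_i^\tau Xm_i=O(\varepsilon^2kh).
\]
By the minimax theorem, a single such $X$ has $m_i^\tau Xm_i=O(\varepsilon^2kh)$ for all $i$. Let $\Pi$ project onto the eigenvectors of $X$ with eigenvalue at least $1/2$. Then $\dim\ker\Pi\le2r$. Also $\Pi\preceq2X$, so $\|\Pi m_i\|=O(\varepsilon\sqrt{kh})$.

Put $Y=\operatorname{diag}(y_J)$. Apply the partial coloring lemma with threshold $0$ for $Ye$ and for the images under $Y$ of a basis of $\ker\Pi$. Use threshold $4\sqrt{\phi(s)+\ln64}$ for the distinct vectors $Y\Pi m_i$. Each of these two groups contributes at most $h/32$ to the required sum.

The vector $Y\chi$ has entry sum zero and is fixed by $\Pi$. So adding $\pm Y\chi$ to $y_J$ gives a probability vector, and
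\[
|m_i^\tau Y\chi|=|(Y\Pi m_i)^\tau\chi|=O\big(\varepsilon\sqrt{k\phi(s)/s}\big).
\]
One of the two signs removes at least $h/4\ge s/8$ indices from the support.

Repeat until the support has size at most $s_0$. By admissibility, the step at size $s$ costs $O(\varepsilon\sqrt{k\phi(s_0)/s_0})\,(s_0/s)^{1/4}$. The sizes decrease geometrically, so the total error is $O(\varepsilon/\sqrt{c_0})$. This is at most $\varepsilon/4$ for large $c_0$.
\qed
\end{proof}

\begin{theorem}\label{th:alg}
There is a deterministic algorithm that finds an $\varepsilon$-equilibrium of any rational game with $R+C=M$ by solving $(n/\varepsilon)^{O(s_0)}$ linear programs of polynomial size, for every $s_0$ as in Theorem~\ref{th:sparse}. In particular, $(n/\varepsilon)^{O((\kappa+1)\log n)}$ programs suffice. The algorithm need not know $\kappa$ or $s_0$.
\end{theorem}

\begin{proof}
For $s=1,2,\ldots$, enumerate the probability vectors $\hat y$ with at most $s$ nonzero entries, all of them multiples of $1/\lceil4s/\varepsilon\rceil$. For each one, minimize
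\[
\max(Ry)+\max(C^\tau x)-x^\tau M\hat y
\]
over mixed strategies $x,y$ with $\|M(y-\hat y)\|_\infty\le\varepsilon/2$. Stop when the minimum is at most $\varepsilon/2$.

On the feasible set, the objective is within $\varepsilon/2$ of $\max(Ry)+\max(C^\tau x)-x^\tau My$, which is the sum of the two regrets. So the output is an $\varepsilon$-equilibrium.

Now let $(x^\star,y^\star)$ be an exact equilibrium. Sparsify $y^\star$ by Theorem~\ref{th:sparse} and round the result to the grid, with $\ell_1$ error at most $\varepsilon/4$. This gives a vector $\hat y$, enumerated at some $s\le\min(s_0,n)$, for which $(x^\star,y^\star)$ is feasible and has value at most $\varepsilon/2$.
\qed
\end{proof}

\section{Reduction to games on a cube}

The lower bounds assume the circuit version of the hypothesis of \cite{BPR}. It concerns End-of-Line, the problem that defines PPAD.

\medskip
\noindent\textbf{Non-uniform ETH for PPAD.} For every $\eta>0$ and all sufficiently large $N$, no Boolean circuit of size $2^{N^{1-\eta}}$ solves all End-of-Line instances of length at most $N$.
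\medskip

A generalized circuit has nodes with values $X_i\in[0,1]$. Each gate has at most two inputs $a,b$ and one output $i$. No two gates share an output, and cycles are allowed. At tolerance $\varepsilon_0$, call a value \emph{high} if it is at least $1-\varepsilon_0$ and \emph{low} if it is at most $\varepsilon_0$. The gates impose the following conditions.
\begin{itemize}
\item An arithmetic gate has a target $\alpha$, $\alpha X_a$, $X_a+X_b$ or $X_a-X_b$, where $\alpha\in[0,1]$. It requires $X_i$ to be within $\varepsilon_0$ of the target truncated to $[0,1]$.
\item A comparison gate requires $X_i$ to be high if $X_b-X_a>\varepsilon_0$, and low if $X_b-X_a<-\varepsilon_0$.
\item An Or, And or Not gate requires the correct high or low output whenever its high and low inputs determine that output.
\end{itemize}

\begin{theorem}[PCP for PPAD \cite{PCP}]\label{th:pcp}
There are constants $\varepsilon_0\in(0,1/10)$ and $\delta_0\in(0,1)$, and a polynomial-time map from End-of-Line instances of length $N$ to generalized circuits of length $N(\log N)^{O(1)}$, with the following property. Any assignment of polynomial length that violates at most a $\delta_0$ fraction of the gates yields a solution of the instance in polynomial time.
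\end{theorem}

We restate this problem as a game in which one player chooses a point of a cube and the other chooses an unrestricted vector.

\begin{definition}
A \textbf{cube game} consists of $D\times d$ matrices $K_1,K_2$ with $d\le D$ and absolute row sums at most $1$, and a vector $l\in[-1,1]^D$. A vector $\zeta\in\mathbb R^d$ is a \textbf{$\delta$-solution} if there is $a\in[-1,1]^D$ such that
\begin{equation}\label{eq:T}
\mathcal T:=(a'-a)^\tau(K_1\zeta+l)+a^\tau K_2(\zeta'-\zeta)\le\delta D
\end{equation}
for all $a'\in[-1,1]^D$ and $\zeta'\in[-1,1]^d$.
\end{definition}

\begin{theorem}\label{th:cube}
For some constant $\delta>0$, End-of-Line instances of length $N$ reduce in polynomial time to finding a $\delta$-solution of a cube game with $D\le N(\log N)^{O(1)}$. It suffices to know the solution to within $\delta$ in each coordinate.
\end{theorem}

\begin{proof}
Take the circuit of Theorem~\ref{th:pcp} and discard unused nodes. The number $d$ of remaining nodes is at most three times the number of gates.

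Give each node $i$ an affine expression $E_i$. If $i$ is the output of an arithmetic gate, $E_i$ is the target minus $X_i$. For comparison, Or, And and Not gates, it is respectively
\[
X_b-X_a,\qquad X_a+X_b-\tfrac12,\qquad X_a+X_b-\tfrac32,\qquad\tfrac12-X_a.
\]
For a node that is not an output, put $E_i=0$. By inspection, a gate with output $i$ can be violated only if $E_i>\varepsilon_0$ and $X_i$ is not high, or $E_i<-\varepsilon_0$ and $X_i$ is not low.

Substitute $X=(e+v)/2$ and put $F_i(v)=E_i/6$. Then $|F_i|\le1$ on $[-1,1]^d$, and $F_i$ is $\frac12$-Lipschitz in the maximum norm. It depends only on a set $\mathcal N_i\ni i$ of at most three coordinates. Define
\[
\operatorname{gap}(v)=\sum_i\big(|F_i(v)|-v_iF_i(v)\big).
\]
All terms are nonnegative on the cube, and a violated gate contributes at least $\varepsilon_0^2/3$. Put $\delta=\delta_0\varepsilon_0^2/270$. Then $\operatorname{gap}(v)\le30\delta d$ implies that at most a $\delta_0$ fraction of the gates is violated.

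The vector $a$ has a coordinate $a_i$ for each node, and coordinates $s_{ij},t_{ij}$ for each $j\in\mathcal N_i$. Thus $D\le7d$. Define $K_1,K_2,l$ by
\begin{align*}
a^\tau(K_1\zeta+l)&=\sum_ia_iF_i(\zeta)+\sum_{i,\,j\in\mathcal N_i}\big(s_{ij}(\zeta_j-1)+t_{ij}(\zeta_j+1)\big),\\
a^\tau K_2\zeta&=\sum_ia_i\zeta_i-\sum_{i,\,j\in\mathcal N_i}(s_{ij}+t_{ij})\zeta_j.
\end{align*}
Let $\zeta$ be a $\delta$-solution and let $v$ be its truncation to $[-1,1]^d$. In (\ref{eq:T}), choose $a'$ optimally and $\zeta_i'=\operatorname{sign}a_i$. The pair $(s_{ij},t_{ij})$ contributes
\[
|\zeta_j-1|+|\zeta_j+1|-s_{ij}(\zeta'_j-1)-t_{ij}(\zeta'_j+1)\ge2|\zeta_j-v_j|.
\]
The coordinate $a_i$ contributes $|F_i(\zeta)|-a_iF_i(\zeta)+|a_i|-a_i\zeta_i$. Replacing $\zeta$ by $v$ changes this by at most $2\max_{j\in\mathcal N_i}|\zeta_j-v_j|$. Therefore
\[
\sum_i\big(|F_i(v)|-a_iF_i(v)+|a_i|-a_iv_i\big)\le7\delta d.
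\]
Each summand is at least a quarter of the corresponding term of $\operatorname{gap}(v)$. Indeed, by symmetry assume $F_i\ge0$. If $a_i\ge1/2$, then $a_i(1-v_i)\ge F_i(1-v_i)/2$. Otherwise $F_i(1-a_i)\ge F_i/2\ge F_i(1-v_i)/4$.

Hence $\operatorname{gap}(v)\le28\delta d$. Changing every coordinate by at most $\delta$ adds at most $2\delta d$.
\qed
\end{proof}

\section{Hard games with a given sum}\label{sec:embed}

We now embed a cube game into a game whose sum is the given matrix $M$. The obstacle is that every strategy used for testing the opponent also collects entries of $M$. These may be far larger than $\varepsilon$, so the players could ignore the construction and coordinate on a dense block of $M$. We avoid this through the identity
\begin{equation}\label{eq:swap}
(1+\theta)(M+Z)-\big(M+(1+\theta)Z\big)=\theta M.
\end{equation}
For any matrix $Z$, the game $(M+Z,\,-M-(1+\theta)Z)$ has sum $-\theta Z$. By (\ref{eq:swap}), rescaling its two payoff matrices turns it into a game with sum $M$. We build $Z$ from Gaussian matrices, so that any gain from coordinating on $\theta Z$ is outweighed by the tests.

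Fix a cube game. Let $k=c_1D$, where $c_1$ is a sufficiently large constant multiple of $512$, and put
\[
L=\lceil\ln k\rceil^3,\qquad\gamma=L^2,\qquad\theta=L^{-3},\qquad\mu=L^{-6}.
\]
Until Theorem~\ref{th:lower}, we assume that $k$ exceeds a suitable absolute constant and that $\kappa\ge kL^4$.

Take a $k\times4k$ submatrix $M_{IJ}$ from Theorem~\ref{th:select}(b). Subtract from each row its mean and call the result $B$. Put $r=k/32$, $\sigma=\sigma_r(B)$ and $\rho=\sigma/(kL)$. Centering is a rank-one change, so $\sigma\ge\varepsilon\sqrt{\kappa k}$. It does not increase the Frobenius norm, so $r\sigma^2\le4k^2$. Consequently
\begin{equation}\label{eq:scales}
\sigma\le12\sqrt k,\qquad\varepsilon L\le\rho\le1/\sqrt k.
\end{equation}

We first find rows whose payoffs the column player can set independently.

\begin{theorem}\label{th:carrier}
There is a partition $I=P\cup Q$ with $|P|=2D$ and the following property. For every $z\in\mathbb R^P$ with $\|z\|_\infty\le3\rho$ there is $w\in\mathbb R^J$ with
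\[
e^\tau w=0,\qquad\|w\|_\infty\le\frac1{k\ln k},\qquad B_Pw=z,\qquad\|B_Qw\|\le\frac\sigma{\sqrt k}.
\]
\end{theorem}

\begin{proof}
Let $U\Sigma V^\tau$ be the part of the singular value decomposition of $B$ belonging to the top $r$ singular values. Apply Lemma~\ref{lem:ri} to the rows of $\sqrt k\,U$. This gives a set $P_0$ of $r/4$ rows such that $U_{P_0}$ has a right inverse $U'$ of norm at most $12$. Put $H=V\Sigma^{-1}U'$. Then $\|H\|\le12/\sigma$ and $\|BH\|\le12$, and the rows $P_0$ of $BH$ form the identity matrix.

Choose random signs $\chi_i$ for $i\in P_0$. By the contraction principle \cite{LT}, replacing coordinates by their absolute values does not increase the expected supremum of a signed sum. Thus
\[
\mathbb E\max_{\|s\|_1\le1}\sum_i\chi_i|(H^\tau s)_i|\le\mathbb E\|H\chi\|_\infty=O(\sqrt{\ln k}/\sigma).
\]
By Markov's inequality, we can fix signs for which the maximum is at most four times this bound and at least half of the signs are positive. Let $P$ consist of $2D\le r/8$ rows with positive sign.

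For $u\in\mathbb R^I$ put $s=B^\tau u$. Then $H^\tau s$ equals $u_P$, extended by zeros, plus a vector of $\ell_1$ norm at most $12\sqrt k\|u_Q\|$. It follows that
\[
\|u_P\|_1\le O(\sqrt{\ln k}/\sigma)\|B^\tau u\|_1+12\sqrt k\|u_Q\|.
\]
Multiplying by $3\rho$, we obtain for large $k$
\[
u_P^\tau z\le\frac{\|B^\tau u\|_1}{2k\ln k}+\frac\sigma{\sqrt k}\|u_Q\|.
\]
The right side is the support function of the convex set of vectors $Bw+(0,h)$ with $\|w\|_\infty\le1/(2k\ln k)$, $h\in\mathbb R^Q$ and $\|h\|\le\sigma/\sqrt k$. So this set contains $(z,0)$. Finally, subtract from $w$ its mean, which does not change $Bw$.
\qed
\end{proof}

\subsubsection*{The game.}
For now the players use only $I$ and $J$. Split $P$ into two sets $P^+,P^-$ of size $D$. Let $x^0$ spread mass $1-\mu$ uniformly on $P$ and mass $\mu$ uniformly on $Q$. Let $y^0$ be uniform on $J$. For mixed strategies $x,y$ write
\[
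x-x^0=(\alpha^+,\alpha^-,\mu\omega),\quad\bar x=(\alpha^+,\alpha^-,\omega),\quad g=\alpha^+-\alpha^-,\quad\bar y=y-y^0.
\]
Draw matrices $\Phi$ and $\Psi$ with independent $N(0,c_2^2)$ entries, where $c_2\ge1$ is a sufficiently large constant. The columns of $\Phi$ are indexed by $Q$, and it has row blocks $\Phi_1,\Phi_2$ of heights $D,3D$. The columns of $\Psi$ are indexed by $J$, and it has row blocks $\Psi_1,\ldots,\Psi_4$ of heights $D,3D,d,D$. The column strategy determines the vectors
\[
\zeta=\sqrt k\,\Psi_3\bar y,\qquad b=\tfrac12(B_{P^+}-B_{P^-})\bar y,\qquad c=\rho\sqrt k\,\Psi_4\bar y.
\]
The conditions to be enforced are $A_1\bar x=0$ and $A_2\bar y=0$, where
\begin{align*}
A_1\bar x&=\big(\alpha^++\alpha^-,\ \ e^\tau\omega,\ \ \Phi_1\omega/\sqrt k\big),\\
A_2\bar y&=k^{-1/2}\big(b-\rho((1+\theta)K_1+K_2)\zeta,\ \ c+\rho(K_1+K_2)\zeta,\ \ \Psi_1\bar y\big).
\end{align*}
We pad $A_1$ with zero rows, so that both matrices have $3D$ rows. The payoffs $U_1,U_2$ are given by
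\begin{align*}
Z(x,y)&=g^\tau c+\gamma\,(\Phi_2\omega)^\tau A_2\bar y-\gamma\,(A_1\bar x)^\tau\Psi_2\bar y,\\
U_1(x,y)&=(x-x^0)^\tau B\bar y+Z(x,y)+\theta\rho\,g^\tau l,\\
U_2(x,y)&=-(x-x^0)^\tau B\bar y-(1+\theta)Z(x,y).
\end{align*}
They are affine in each strategy, so they define a bimatrix game.

Fewer than $r$ singular values of $B_Q$ exceed $\sigma$. Let $\mathcal E_1\subset\mathbb R^Q$ be the orthogonal complement of $e$ and of the corresponding left singular vectors. Let $\mathcal E_2=\ker B\cap e^\perp\subset\mathbb R^J$. Both subspaces have dimension at least $k/2$.

\begin{theorem}\label{th:random}
With probability at least $1/2$, all of the following hold.
\begin{enumerate}
\item[(i)] $\|\Phi\|,\|\Psi\|=O(\sqrt k)$, and the columns of $A_1,A_2$ have norm $O(\sqrt{\ln k})$.
\item[(ii)] For $Y\in\{\Phi_1,\Psi_1\}$ and all $w$, we have $\|w\|\le L(\|Yw\|+\|w\|_1)/\sqrt k$.
\item[(iii)] For $(X,Y)\in\{(A_1,\Psi_2),(A_2,\Phi_2),(\mathrm{Id},\Psi_4)\}$ and all $u,w$,
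\[
|(Xu)^\tau Yw|\le L\big(\|Xu\|\,\|w\|_1+\|u\|_1\|w\|\big).
\]
\item[(iv)] The image of $\{w\in\mathcal E_1:\|w\|_\infty\le1/(8k)\}$ under $\Phi$ contains the Euclidean ball of radius $5$ about $0$. The same holds for $\mathcal E_2$ and $\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a symmetric compact convex set $T$, let $\operatorname{rad}T$ be its Euclidean radius. Let $W(T)$ be its Gaussian width, the expected maximum over $T$ of the inner product with a standard Gaussian vector. For a standard Gaussian matrix $Y$ with $h$ rows we use three facts \cite[Theorems 8.7.1, 9.1.1, 11.3.3]{Ver}:
\begin{align}
&\mathbb E\max_{w\in T,\,z\in T'}z^\tau Yw=O\big(W(T)\operatorname{rad}T'+W(T')\operatorname{rad}T\big),\label{eq:chevet}\\
&\mathbb E\max_{w\in T}\big|\|Yw\|-\sqrt h\|w\|\big|=O(W(T)),\label{eq:dev}\\
&\Pr\big[YT\text{ contains the ball of radius }W(T)-O(\sqrt h\operatorname{rad}T)\big]\ge0.99.\label{eq:dm}
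\end{align}

With probability $1-o(1)$, the matrices $\Phi,\Psi$ have norm $O(\sqrt k)$ and entries $O(\sqrt{\ln k})$. Together with (\ref{eq:scales}) and the row sums of $K_1,K_2$, this gives (i). The $\ell_1$ ball has width $O(\sqrt{\ln k})$, so (\ref{eq:dev}) and Markov's inequality give (ii) with probability $1-o(1)$.

In (iii), $X$ is independent of $Y$. Condition on an $X$ whose column norms are at most $\Lambda$, where $1\le\Lambda=O(\sqrt{\ln k})$. For each power of two $t\in[1/(2\sqrt k),1]$, apply (\ref{eq:chevet}) to
\[
T=\{w:\|w\|_1\le1,\ \|w\|\le t\},\qquad T'=\{Xu:\|u\|_1\le1,\ \|Xu\|\le\Lambda t\}.
\]
The expected maximum is $O(t\ln k)$. There are $O(\ln k)$ values of $t$, so with probability $1-o(1)$ every maximum is at most $Lt/2$. Given $u,w$ of unit $\ell_1$ norm, use the least $t\ge\max(\|Xu\|/\Lambda,\|w\|)$. This proves (iii).

For (iv), let $T$ be the section of the cube $\{\|w\|_\infty\le1\}$ by $\mathcal E_i$. Its radius is at most $2\sqrt k$. By Vaaler's theorem \cite{Vaa} its volume is at least $2^{\dim\mathcal E_i}$, so Urysohn's inequality gives $W(T)=\Omega(k)$. Since $h\le6k/c_1$, the radius in (\ref{eq:dm}) is $\Omega(k)$ once $c_1$ is large. A large enough $c_2$ now gives (iv) with probability at least $0.98$.
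\qed
\end{proof}

\begin{theorem}\label{th:sound}
Assume (i)--(iv). If $(x,y)$ is an $8\theta\varepsilon$-equilibrium of $(U_1,U_2)$, then $\zeta$ is a $\delta$-solution of the cube game.
\end{theorem}

\begin{proof}
Put $t_1=\|A_1\bar x\|$, $t_2=\|A_2\bar y\|$ and $t=t_1+t_2$. Nonnegativity of $x$ gives $\|\omega\|_1\le2+t_1$ and $\|\bar x\|_1\le4+t_1$. We also have $\|\bar y\|_1\le2$, and hence $t_2\le L$ by (i). Property (ii) yields
\begin{equation}\label{eq:flat}
\|\omega\|\le2L(t_1+k^{-1/2}),\qquad\|\bar y\|\le2L(t_2+k^{-1/2}).
\end{equation}
Let $\nu=(1-\mu)/D$. Nonnegativity of $x$ also gives $|g_i|\le\nu+|\alpha_i^++\alpha_i^-|$. Truncating $g$ to $[-\nu,\nu]^D$, we can therefore write
\[
g=\nu a+u,\qquad a\in[-1,1]^D,\quad\|u\|\le t_1,\quad\|u\|_1\le1.
\]
We verify (\ref{eq:T}) for this $a$. Fix $a'$ and $\zeta'$. By (\ref{eq:scales}) and (\ref{eq:flat}),
\begin{equation}\label{eq:Q}
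\mu\sigma k^{-1/2}(\|\omega\|+\|\bar y\|)=O(t+\mu L^2\rho)=O(t+\theta\rho/L).
\end{equation}

\emph{The row deviation.} By (iv), choose $\omega'\in\mathcal E_1$ with $\|\omega'\|_\infty\le1/(8k)$, $\Phi_1\omega'=0$ and $(\Phi_2\omega')^\tau A_2\bar y=t_2$. Then $x'=x^0+(\nu a'/2,-\nu a'/2,\mu\omega')$ is a mixed strategy with $A_1\bar x'=0$, and
\[
U_1(x',y)=\nu a'^\tau(b+c+\theta\rho l)+\mu\,\omega'^\tau B_Q\bar y+\gamma t_2.
\]
By the definition of $A_2$, we have $\|b+c-\theta\rho K_1\zeta\|\le2\sqrt k\,t_2$. Also $\|\nu a'\|\le D^{-1/2}$, and $|\omega'^\tau B_Q\bar y|\le\sigma k^{-1/2}\|\bar y\|$ because $\omega'\in\mathcal E_1$. With (\ref{eq:Q}), this gives
\begin{equation}\label{eq:row}
U_1(x',y)\ge\nu\theta\rho\,a'^\tau(K_1\zeta+l)+\gamma t_2-O(t+\theta\rho/L).
\end{equation}

\emph{The column deviation.} Put $b'=\rho((1+\theta)K_1+K_2)\zeta'$, so that $\|b'\|_\infty\le3\rho$. Take $w$ from Theorem~\ref{th:carrier} for $z=(b',-b')$. By (i), $\|\Psi w\|\le1$. Let $h$ be a unit vector with $h^\tau A_1\bar x=t_1$. By (iv), we can add to $w$ a vector of $\mathcal E_2$, of maximum norm at most $1/(8k)$, so that the sum $\bar y'$ satisfies
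\[
\Psi\bar y'=\big(0,\ \ h,\ \ \zeta'/\sqrt k,\ \ -(K_1+K_2)\zeta'/\sqrt k\big).
\]
Since $e^\tau\bar y'=0$ and $\|\bar y'\|_\infty\le1/(4k)$, the vector $y'=y^0+\bar y'$ is a mixed strategy. It has $B\bar y'=Bw$ and $A_2\bar y'=0$. Substitution gives
\[
U_2(x,y')=\theta\rho\,g^\tau K_2\zeta'-\mu\,\omega^\tau B_Qw+(1+\theta)\gamma t_1.
\]
Here $\rho|u^\tau K_2\zeta'|\le\rho\sqrt D\,t_1\le t_1$ and $\|B_Qw\|\le\sigma/\sqrt k$. By (\ref{eq:Q}),
\begin{equation}\label{eq:col}
U_2(x,y')\ge\nu\theta\rho\,a^\tau K_2\zeta'+\gamma t_1-O(t+\theta\rho/L).
\end{equation}

\emph{The current payoffs.} The matrix $B$ cancels from the leading terms of $U_1+U_2$, leaving $\theta\rho\,g^\tau l-\theta Z$. We claim that
\begin{equation}\label{eq:cross}
|(A_1\bar x)^\tau\Psi_2\bar y|+|u^\tau\Psi_4\bar y|+|(A_2\bar y)^\tau\Phi_2\omega|=O(L^2t).
\end{equation}
Consider the first two terms. If $t_2\le k^{-1/2}$, then $\|\Psi\bar y\|=O(L)$ by (i) and (\ref{eq:flat}), so both are $O(Lt_1)$. Otherwise $\|\bar y\|\le\min(2,4Lt_2)$, and (iii) bounds each of them by $L(2t_1+(4+t_1)\|\bar y\|)=O(L^2t)$.

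Now consider the third term. If $t_1\le k^{-1/2}$, then $\|\Phi\omega\|=O(L)$ and the term is $O(Lt_2)$. Otherwise $\|\omega\|\le4Lt_1$, and (iii) bounds it by $L(t_2(2+t_1)+8Lt_1)$. This is $O(L^2t)$ because $t_2\le L$. So (\ref{eq:cross}) holds.

By the definition of $A_2$, we have $\nu a^\tau c=-\nu\rho\,a^\tau(K_1+K_2)\zeta+O(t_2)$. Moreover $|u^\tau c|\le|u^\tau\Psi_4\bar y|$ and $\rho|u^\tau l|\le t_1$. Since $\theta\gamma L^2=L$, we conclude that
\begin{equation}\label{eq:cur}
U_1(x,y)+U_2(x,y)\le\nu\theta\rho\,a^\tau\big((K_1+K_2)\zeta+l\big)+O(Lt).
\end{equation}

Add (\ref{eq:row}) and (\ref{eq:col}), and subtract (\ref{eq:cur}). The equilibrium condition gives
\[
16\theta\varepsilon\ge\nu\theta\rho\,\mathcal T+(L^2-O(L))\,t-O(\theta\rho/L).
\]
The coefficient of $t$ is positive for large $k$, and $\varepsilon\le\rho/L$. Hence $\mathcal T\le O(D/L)\le\delta D$.
\qed
\end{proof}

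We can now state the main result. As usual, an algorithm is charged for reading its whole input.

\begin{theorem}\label{th:lower}
Assume the non-uniform ETH for PPAD. For every algorithm and every $\eta\in(0,1)$ there is $\kappa_0$ such that the following holds for all $M$ and $\varepsilon$ with $\kappa=\kappa(M,\varepsilon)\ge\kappa_0$. There is a game with $R+C=M$ for which the algorithm does not find an $\varepsilon$-equilibrium within $2^{\kappa^{1-\eta}}$ steps. Its payoffs have absolute value $(\log\kappa)^{O(1)}$, and its description length is polynomial in that of $(M,\varepsilon)$.
\end{theorem}

\begin{proof}
Let $N=\lfloor\kappa/(\log\kappa)^{c_3}\rfloor$ for a large constant $c_3$. By Theorem~\ref{th:cube}, every End-of-Line instance of length at most $N$ gives a cube game with $kL^4\le\kappa$. If $D$ is below a fixed constant, the generalized circuit is solved by grid search. Otherwise we build $(U_1,U_2)$ and, assuming (i)--(iv), convert it in three steps.

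First we obtain the correct sum on $I\times J$. We have $B\bar y=M_{IJ}\bar y$, so as in (\ref{eq:swap}),
\[
\frac{1+\theta}\theta U_1+\frac1\theta U_2=x^\tau M_{IJ}y-h_1(x)-h_2(y)
\]
for affine functions $h_1,h_2$ of size $O(1)$. Give the row player $\frac{1+\theta}\theta U_1+h_2(y)$ and the column player $\frac1\theta U_2+h_1(x)$. This game has sum $M_{IJ}$, and its $8\varepsilon$-equilibria are $8\theta\varepsilon$-equilibria of $(U_1,U_2)$. Since $\|\bar x\|_1=O(1/\mu)$, properties (i) and (iii) bound its payoffs by some $T=L^{O(1)}$ with $T\ge1$.

Next we restore the other strategies. Outside $I\times J$, put $R_{ij}=M_{ij}$ and $C_{ij}=0$. In addition, a player who uses a strategy outside $I$ or $J$ pays $4T$ to the opponent. The sum is now exactly $M$. Each outside strategy is worse than each inside one by at least $2T$, so in a $2\varepsilon$-equilibrium each player puts mass at most $\varepsilon/T$ outside. Moving this mass inside gives an $8\varepsilon$-equilibrium on $I\times J$.

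Finally, round $R$ to within $\varepsilon/2$ and reset $C=M-R$. An $\varepsilon$-equilibrium of the rounded game is a $2\varepsilon$-equilibrium of the unrounded one. By Theorems~\ref{th:sound} and~\ref{th:cube}, it yields a solution of the End-of-Line instance. Polynomially many bits of $\sigma,\Phi,\Psi$ suffice to compute both the rounded game and the required approximation of $\zeta$.

Suppose that the algorithm solved all games described in the statement within $2^{\kappa^{1-\eta}}$ steps. Then $(M,\varepsilon)$ has a description of length $2^{O(\kappa^{1-\eta})}$. Hard-wire it into a circuit, together with the data $I,J,P,\sigma$ for each possible $D$; these data do not otherwise depend on the instance. Running the reduction and the clocked algorithm solves each instance with probability at least $1/2$.

Solutions can be checked, and there are fewer than $2^{N+1}$ instances. So some fixed sequence of $N+2$ random choices works for all of them. The resulting circuit has size $2^{O(\kappa^{1-\eta})}$, which is less than $2^{N^{1-\eta/2}}$ for large $\kappa$. This contradicts the hypothesis.
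\qed
\end{proof}

Together with Theorem~\ref{th:alg}, this gives a dichotomy. Take any family of pairs $(M,\varepsilon)$ of description length $n^{O(1)}$ with $\varepsilon\ge n^{-O(1)}$. Under the hypothesis, the games with these sums can be solved in quasi-polynomial time if and only if $\kappa\le(\log n)^{O(1)}$ throughout the family.

\section{Classes of induced graphs}\label{sec:classes}

We return to the parameter $\xi$ of \cite{TS}, which is half the energy of a graph divided by its number of vertices. Let $\mathcal H$ be a \textbf{proper hereditary class} of $\{0,1\}$ matrices. This means that it is closed under taking submatrices and permuting rows and columns, and that it omits some matrix.

The \textbf{games on $\mathcal H$} are those with payoffs in $[-1,1]$ and $R+C=\vartheta M$, where $M\in\mathcal H$ and $0<\vartheta\le1$. They include the win-lose games whose sum lies in $\mathcal H$. Classes of bounded rank are covered by \cite{KT,ALSV}.

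Let $\xi_{\mathcal H}(t)$ be the largest value of $\xi$ on a graph of $\mathcal H$ with at most $t$ vertices. Constants below may depend on $\mathcal H$ and on the exponents involved. Running times omit a factor polynomial in the input length.

\begin{theorem}\label{th:classes}
Let $\mathcal H$ be a proper hereditary class of unbounded rank, and put
\[
\alpha=\limsup_{t\to\infty}\frac{\log\xi_{\mathcal H}(t)}{\log t}\in[0,\tfrac12],\qquad\beta=\frac1{1-\alpha}.
\]
For every $\eta\in(0,1)$, an $\varepsilon$-equilibrium of a game on $\mathcal H$ can be found in time $n^{O(\varepsilon^{-\beta-\eta})}$. Under the non-uniform ETH for PPAD, no algorithm achieves time $n^{O(\varepsilon^{-\beta+\eta})}$ for all $n$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Let $\kappa_{\mathcal H}(\varepsilon)=\max_{M\in\mathcal H}\kappa(M,\varepsilon)$, and put
\[
\beta'=\limsup_{\varepsilon\to0}\frac{\log\kappa_{\mathcal H}(\varepsilon)}{\log(1/\varepsilon)}.
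\]
We first show that $\beta'=\beta$.

Every $\{0,1\}$ matrix with sufficiently many distinct rows contains, up to permutations, the $t\times t$ identity matrix, its complement, or the $t\times t$ triangular matrix of ones \cite{BB}. For $t\ge2$, all singular values of these matrices are at least $1/2$. Thus $\kappa_{\mathcal H}(1/(4t))\ge t$, and $\beta'\ge1$.

Put $k=\lfloor\kappa_{\mathcal H}(\varepsilon)/25\rfloor$. Theorem~\ref{th:select}(b) gives a $k\times4k$ matrix $M_\varepsilon\in\mathcal H$ with $\sigma_k\ge5k\varepsilon$. Hence $\varepsilon k\le\xi_{\mathcal H}(5k)\le k^{\alpha+o(1)}$, which proves $\beta'\le\beta$.

Conversely, take any $s>\beta'$, so that $s>1$ and $\kappa_{\mathcal H}(\varepsilon)=O(\varepsilon^{-s})$. The $j$-th largest positive eigenvalue $\lambda_j$ of a $t$-vertex graph in $\mathcal H$ satisfies $j\le\kappa_{\mathcal H}(\lambda_j/t)$. So $\lambda_j/t=O(j^{-1/s})$, and summing over $j$ gives $\xi_{\mathcal H}(t)=O(t^{1-1/s})$. Therefore $\beta\le s$, and $\beta=\beta'$.

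A proper class has VC dimension bounded by some $V\ge1$. By the Sauer--Shelah lemma, a member with $s$ columns has at most $(s+1)^V$ distinct rows. So $\phi(s)=V(2+\ln s)$ is admissible. Scaling $M$ by $\vartheta$ does not increase $\kappa$. Theorem~\ref{th:alg} thus applies with $s_0=O((\kappa_{\mathcal H}+1)\log(\kappa_{\mathcal H}+2))$, which gives the upper bound.

For the lower bound, choose reciprocals of integers $\varepsilon\to0$ along which $k=\varepsilon^{-\beta+o(1)}$. We have $\kappa(M_\varepsilon,\varepsilon)=k$. By Theorem~\ref{th:lower}, games with sum $M_\varepsilon$ and payoffs bounded by $(\log k)^{O(1)}$ require time $2^{\varepsilon^{-\beta+o(1)}}$. Dividing by this payoff bound turns them into games on $\mathcal H$, with $n=5k$ and accuracy $\varepsilon^{1+o(1)}$. An algorithm with the forbidden running time would solve them in time $2^{\varepsilon^{-\beta+\eta-o(1)}}$, a contradiction.
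\qed
\end{proof}

By the Cauchy--Schwarz inequality, a bipartite graph with $t$ vertices and $E$ edges has $\xi\le\sqrt{E/t}$. Forests and planar bipartite graphs therefore have $\beta=1$. Bipartite graphs without $4$-cycles have $E=O(t^{3/2})$, and so $\alpha\le1/4$. The incidence graph of a projective plane of order $q$ has $2(q^2+q+1)$ vertices and $q^2+q+1$ eigenvalues at least $\sqrt q$. For this class, then, $\alpha=1/4$ and $\beta=4/3$.

\section{Discussion and future work}

The same eigenvalues govern both bounds. When every subgraph has few large eigenvalues, each mixed strategy can be replaced by one of small support without noticeably changing $My$. When some subgraph has many, the column player controls many row payoffs independently, and a suitable zero-sum part turns this control into a hard fixed point problem.

Three questions remain. First, our bounds on the logarithm of the running time differ by powers of $\log n$, so they do not determine the complexity of an individual matrix at constant $\varepsilon$. Second, the hard games have a general zero-sum part with polylogarithmic entries. We do not know whether a constant bound suffices for every $M$, nor which graphs support hard win-lose games. Third, for symmetric equilibria of a game $(A,A^\tau)$, the graph of $A+A^\tau$ need not be bipartite. Our proofs use singular values, and they leave open whether the positive eigenvalues alone give a classification in that setting.

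\end{document}
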